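\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dto}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf The limit law of the Kolmogorov--Smirnov significance test in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
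\maketitle

\begin{abstract}
We study the Kolmogorov--Smirnov statistic for the significance of a $q$-dimensional predictor in nonparametric quantile regression, when $q$ grows with the sample size $n$. We treat the distribution-free case, in which the tested predictors are independent of each other and of the remaining data, and cover the whole range $q\to\infty$, $q/n\to0$. After centering, the two one-sided statistics are jointly asymptotically normal, with a universal nonsingular covariance matrix. In median regression the two-sided statistic therefore has a skew-normal limit, and no extreme value law appears. The same central limit theorem applies to the classical multivariate Kolmogorov--Smirnov statistic and to the pinned Brownian sheet. We also show that a bootstrap with Bernoulli multipliers has asymptotically exact level throughout this range.
\end{abstract}

\section{Introduction}

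Marked empirical processes are a standard tool for deciding whether a group of predictors can be dropped from a nonparametric regression model [see Delgado and Gonz\'alez Manteiga (2001) for the conditional mean]. For quantile regression such a test was constructed by Volgushev, Birke, Dette and Neumeyer (2013). With $q_\tau(X)$ the conditional $\tau$-quantile of $Y$ given $X$, they estimate the function
\[
T(x,z)=\E[(I\{Y\le q_\tau(X)\}-\tau)I\{X\le x\}I\{Z\le z\}]
\]
and declare the $q$-dimensional predictor $Z$ significant if the estimate has a large supremum norm. Nothing is smoothed in the direction of $Z$, so the method is most attractive when $q$ is large. Its distribution theory, however, is for fixed $q$. For growing $q$ the authors state only that the stochastic error is $O_P(q/\sqrt n)$. This raises two questions. What is the null distribution of the statistic when $q\to\infty$? And does the bootstrap with Bernoulli multipliers, which they use for calibration, still reproduce it?

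To our knowledge the first question has no answer even for the ordinary Kolmogorov--Smirnov distance of $n$ uniform points in $[0,1]^q$, also known as their star discrepancy. Its order $\sqrt{q/n}$ was established by Heinrich et al.\ (2001) and Doerr (2014), and explicit deviation bounds are given by Aistleitner and Hofer (2014). Chernozhukov, Chetverikov and Kato (2014, 2016) approximate suprema of empirical and bootstrap processes by Gaussian suprema. In the present problem their coupling error vanishes only if $q$ is below $n^{1/4}$. The bootstrap bounds of Chernozhukov et al.\ (2022) for the maximum of $p$ sums require $\log^5p=o(n)$, and here $\log p$ is at least of order $q$. None of these results identifies the law of the Gaussian supremum.

In this paper we answer both questions for all $q\to\infty$ with $q=o(n)$, provided that the components of $Z$ are independent of each other and of $(X,Y)$. The statistic is a maximum over exponentially many effectively different orthants, so one might expect a Gumbel law. Instead, the upper and the lower one-sided statistics are jointly asymptotically normal. For $\tau=1/2$ the two-sided statistic $\tilde K_n$ satisfies
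\[
2\sqrt n\,\tilde K_n-b_n\dto\sigma_1|N_1|+\sigma_2N_2 ,
\]
where $b_n$ is deterministic, $N_1,N_2$ are independent standard normal, and $\sigma_1,\sigma_2$ are positive universal constants.

The proof uses the fact that, in logarithmic coordinates, the Brownian sheet is a mean field spin glass with unbounded, infinite dimensional spins. For Ising spins in an external field, central limit theorems are due to Chen, Dey and Panchenko (2017) and, for the maximum, to Chen, Handschy and Lerman (2018). We share their strategy of showing that the maximizers of two correlated systems have an asymptotically deterministic overlap [see also Chatterjee (2014)]. They obtain this from interpolation bounds for two coupled systems. We deduce it from convexity and from bounds on positive and negative exponential moments of a single system. The conclusion holds for all near maximizers, and for this reason it can be transferred to the empirical process even when $q$ is almost as large as $n$.

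Section 2 contains the notation and assumptions, Section 3 the limit theorems, and Section 4 the bootstrap. The proofs are given in Appendix A and rely on auxiliary results collected in Appendix B.

\section{Model, assumptions and test statistic}

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,Z)\in\R\times\R^d\times\R^q$. The level $\tau\in(0,1)$ and the dimension $d$ are fixed, while $q=q_n$. Inequalities between vectors are read coordinatewise. The null hypothesis is
\[
H_0:\quad P(Y\le q_\tau(X)\mid X,Z)=\tau\quad a.s.
\]
Given an estimator $\hat q_\tau$, put $I_i=I\{Y_i\le\hat q_\tau(X_i)\}$ and $\hat\tau=n^{-1}\sum_iI_i$, and let $\hat F_Z$ be the empirical distribution function of $Z_1,\dots,Z_n$. We use the version of the process recommended in Section 4 of Volgushev et al.\ (2013),
\begin{equation}\label{Tn}
\tilde T_n(x,z)=\frac1n\sum_{i=1}^n(I_i-\hat\tau)I\{X_i\le x\}\big(I\{Z_i\le z\}-\hat F_Z(z)\big).
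\end{equation}
The test statistic is $\tilde K_n=\sup_{x,z}|\tilde T_n(x,z)|$. Its standardized one-sided and two-sided forms are
\begin{equation}\label{Kn}
K_n^\pm=\sqrt{\frac{n}{\tau(1-\tau)}}\ \sup_{x\in\R^d,\,z\in\R^q}\pm\tilde T_n(x,z),\qquad K_n=\max(K_n^+,K_n^-).
\end{equation}
We make the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item $Z$ is independent of $(X,Y)$. Its components are independent and have continuous distribution functions.
\item $q\to\infty$ and $q/n\to0$.
\item The estimator $\hat q_\tau$ is computed from the pairs $(X_i,Y_i)$ only, and
\[
D_n:=\sup_x\Big|\frac1n\sum_{i=1}^n(I_i-\tau)I\{X_i\le x\}\Big|=o_P(q^{-1/2}).
\]
\end{enumerate}

\begin{rem}{\rm
Assumption (A1) is the multivariate form of the case in which Volgushev et al.\ (2013) found their test to be asymptotically distribution-free. The quantity $D_n$ does not involve $Z$, so (A3) concerns a problem of fixed dimension. Under (A2) it suffices that $D_n=O_P(n^{-1/2})$. This is true for $\hat q_\tau=q_\tau$, and the same authors state the order $o_P(n^{-1/2})$ for their estimator. We use no other property of $\hat q_\tau$.
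}\end{rem}

Under (A1) the marginal distribution functions transform the $Z_i$ into independent vectors $U_i$ which are uniform on $[0,1]^q$. For $t\in[0,1]^q$ let
\[
\pi(t)=t(1)\cdots t(q),\qquad f_t(u)=I\{u\le t\}-\pi(t),
\]
and write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1]^q)$. The pinned Brownian sheet $\B$ is the continuous centered Gaussian process with covariance $\la f_t,f_{t'}\ra$.

\section{Main asymptotic results}

We begin with the result which produces the constants in the limit law. Two sheets $\B,\B'$ are called \emph{$\rho$-correlated} if $\B'=\rho\B+\sqrt{1-\rho^2}\,\B''$ for an independent copy $\B''$ of $\B$. A random point $t$, depending on $q$, is a \emph{near maximizer} of $\B$ if $\sup\B-\B(t)=o_P(\sqrt q)$ as $q\to\infty$.

\begin{theo}\label{overlap}
There is a power series $c(\rho)=\sum_{k\ge0}c_k\rho^k$ with $c_k\ge0$, $c_0>0$, $c_1>0$ and $\sum_kc_k\le1/4$ which has the following property. If $\rho_q\to\rho\in(-1,1)$ and $t,t'$ are near maximizers of two $\rho_q$-correlated sheets, then $\la f_t,f_{t'}\ra\to c(\rho)$ in probability as $q\to\infty$.
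\end{theo}

With independent standard normal variables $N_1,N_2$ define
\begin{equation}\label{sigma}
\sigma_1^2=\sum_{k\ \rm even}\frac{c_k}{k+1}>0,\qquad
\sigma_2^2=\sum_{k\ \rm odd}\frac{c_k}{k+1}>0,\qquad
N^\pm=\sigma_2N_2\pm\sigma_1N_1 .
\end{equation}
The next theorem is our main result. It concerns the weighted empirical process and its one-sided suprema,
\begin{equation}\label{Sn}
S(t)=\frac1{\sqrt n}\sum_{i=1}^n\xi_if_t(U_i),\qquad M^\pm=\sup_{t\in[0,1]^q}\pm S(t).
\end{equation}

\begin{theo}\label{clt}
Let $\xi_i=\xi_{i,n}$ be uniformly bounded real numbers with $n^{-1}\sum_i\xi_i^2\to1$. If (A2) holds, then
\[
(M^+-\E M^+,\ M^--\E M^-)\dto(N^+,N^-).
\]
\end{theo}

To return to quantile regression, let $b_n^\pm$ be the expectation of $M^\pm$ when the $\xi_i$ are independent standardized Bernoulli variables with success probability $\tau$, independent of the $U_i$. These numbers depend only on $n$, $q$ and $\tau$.

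\begin{theo}\label{main}
If (A1)--(A3) hold, then $(K_n^+-b_n^+,\,K_n^--b_n^-)\dto(N^+,N^-)$. In particular,
\[
\sup_{y\in\R}\big|P(K_n\le y)-P\big(\max(b_n^++N^+,\,b_n^-+N^-)\le y\big)\big|\to0 .
\]
\end{theo}

\begin{cor}\label{skew}
Assume (A1)--(A3). If $\tau=1/2$, or if $(q\log n)^4=o(n)$, then
\[
K_n-b_n^+\dto\sigma_1|N_1|+\sigma_2N_2 .
\]
In the second case $b_n^+$ may be replaced by $\E\sup\B$.
\end{cor}

This limit is the skew-normal law of Azzalini (1985) with scale $(\sigma_1^2+\sigma_2^2)^{1/2}\le1/2$ and shape $\sigma_1/\sigma_2$.

\begin{rem}{\rm
For $\xi_i\equiv1$, Theorem \ref{clt} describes the classical Kolmogorov--Smirnov statistic $\sup|S|$ for any continuous product distribution. By Lemma \ref{compare}, $\sup|S|-\E\sup\B$ has the skew-normal limit above if $q\to\infty$ and $(q\log n)^4=o(n)$. Letting $n$ grow sufficiently fast and using Donsker's theorem, we also obtain
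\[
\sup|\B|-\E\sup\B\dto\sigma_1|N_1|+\sigma_2N_2\qquad(q\to\infty).
\]
Thus the $q$-dimensional Kolmogorov distribution, suitably shifted, tends to a skew-normal distribution.
}\end{rem}

\begin{rem}{\rm
Neither $d$ nor the law of $(X,Y)$ enters Theorem \ref{main}. The proof shows that $K_n^\pm$ changes by only $o_P(1)$ if the factor $I\{X_i\le x\}$ is deleted from (\ref{Tn}). This differs from the case of fixed $q$, where the supremum over $x$ affects the limit.
}\end{rem}

\begin{rem}{\rm
Some questions are not settled here. We have no closed form for $\sigma_1$ and $\sigma_2$. The centerings $b_n^\pm$ are of exact order $\sqrt q$ by Lemmas \ref{volume} and \ref{compare}, but we do not expand them up to $o(1)$. In particular, outside the two cases of Corollary \ref{skew} we do not determine $b_n^+-b_n^-$. If this difference diverges, Theorem \ref{main} shows that $K_n$ is asymptotically normal. Dependent predictors are not covered.
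}\end{rem}

\section{Bootstrap}

Given the data, let $I_1^*,\dots,I_n^*$ be independent Bernoulli variables with success probability $\hat\tau$, and write $P^*$ and $\E^*$ for conditional probability and expectation. The bootstrap process is
\[
T_n^*(x,z)=\frac1n\sum_{i=1}^n(I_i^*-\hat\tau)I\{X_i\le x\}\Big(I\{Z_i\le z\}-\sum_{j=1}^nw_{ij}I\{Z_j\le z\}\Big).
\]
Define $K_n^{*\pm}$ and $K_n^*$ from $T_n^*$ as in (\ref{Kn}), and let $K^*_{n,1-\alpha}$ be the $(1-\alpha)$-quantile of $K_n^*$ under $P^*$. The weights are subject to one condition.
\begin{enumerate}
\item[(B)] The $w_{ij}$ are functions of the pairs $(X_l,Y_l)$, $l\le n$, with $\sum_jw_{ij}=1$ and $qn^{-1}\sum_{i,j}w_{ij}^2=o_P(1)$.
\end{enumerate}
For $w_{ij}=1/n$ this follows from (A2). Volgushev et al.\ (2013) use kernel weights, for which (B) says that $q$ is small compared with the effective local sample size $(n^{-1}\sum_{i,j}w_{ij}^2)^{-1}$.

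\begin{theo}\label{boot}
If (A1)--(A3) and (B) hold, then
\[
\sup_y|P^*(K_n^*\le y)-P(K_n\le y)|=o_P(1),
\]
and $P(K_n>K^*_{n,1-\alpha})\to\alpha$ for every $\alpha\in(0,1)$.
\end{theo}

\begin{rem}{\rm
The bootstrap must reproduce a centering of order $\sqrt q$ with an error $o(1)$. The proof achieves this because the multipliers imitate the whole distribution of the marks, so that no Gaussian approximation at this accuracy is needed. Under (A1) an exact test can also be obtained by permuting the $Z_i$. The bootstrap with kernel weights, in contrast, is designed for the general hypothesis $H_0$.
}\end{rem}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Aistleitner, C. and Hofer, M. (2014). Probabilistic discrepancy bound for Monte Carlo point sets. {\it Math. Comp.} 83.
\item Auffinger, A. and Chen, W.-K. (2017). Parisi formula for the ground state energy in the mixed $p$-spin model. {\it Ann. Probab.} 45.
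\item Azzalini, A. (1985). A class of distributions which includes the normal ones. {\it Scand. J. Statist.} 12.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Bou\'e, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. {\it Ann. Probab.} 26.
\item Cairoli, R. (1970). Une in\'egalit\'e pour martingales \`a indices multiples et ses applications. {\it S\'eminaire de Probabilit\'es} IV.
\item Chatterjee, S. (2014). {\it Superconcentration and Related Topics}. Springer.
\item Chen, H.-B. (2023). Self-overlap correction simplifies the Parisi formula for vector spins. {\it Electron. J. Probab.} 28; arXiv:2303.16284.
\item Chen, H.-B., Guionnet, A., Ko, J., Lacroix-A-Chez-Toine, B. and Mourrat, J.-C. (2026). One-sided large deviations for the ground-state energy of spin glasses. arXiv:2603.06368.
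\item Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
\item Chen, W.-K., Dey, P. and Panchenko, D. (2017). Fluctuations of the free energy in the mixed $p$-spin models with external field. {\it Probab. Theory Related Fields} 168.
\item Chen, W.-K., Handschy, M. and Lerman, G. (2018). On the energy landscape of the mixed even $p$-spin model. {\it Probab. Theory Related Fields} 171.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. {\it Ann. Statist.} 42.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. {\it Stochastic Process. Appl.} 126.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. {\it Ann. Statist.} 50.
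\item Delgado, M. A. and Gonz\'alez Manteiga, W. (2001). Significance testing in nonparametric regression based on the bootstrap. {\it Ann. Statist.} 29.
\item Doerr, B. (2014). A lower bound for the discrepancy of a random point set. {\it J. Complexity} 30.
\item Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. {\it Comm. Math. Phys.} 233.
\item Guerra, F. and Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. {\it Comm. Math. Phys.} 230.
\item Heinrich, S., Novak, E., Wasilkowski, G. W. and Wo\'zniakowski, H. (2001). The inverse of the star-discrepancy depends linearly on the dimension. {\it Acta Arith.} 96.
\item Panchenko, D. (2013). {\it The Sherrington--Kirkpatrick Model}. Springer.
\item Panchenko, D. (2018). Free energy in the mixed $p$-spin models with vector spins. {\it Ann. Probab.} 46.
\item Talagrand, M. (2006). The Parisi formula. {\it Ann. of Math.} 163.
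\item Talagrand, M. (2007). Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis. {\it J. Stat. Phys.} 126.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Vitale, R. A. (1996). The Wills functional and Gaussian processes. {\it Ann. Probab.} 24.
\item Volgushev, S., Birke, M., Dette, H. and Neumeyer, N. (2013). Significance testing in quantile regression. {\it Electron. J. Stat.} 7; arXiv:1206.3125.
\end{list}}

\appendix

\section{Appendix: Proofs}

The letter $C$ denotes constants which do not depend on $n$ or $q$. We use the standard Gaussian comparison and concentration inequalities, Sudakov's minoration, and the Poincar\'e and Efron--Stein inequalities without further reference [see Boucheron et al.\ (2013)].

We identify $t\in(0,1]^q$ with $s\in[0,\infty)^q$ through $t(j)=e^{-s_j/q}$, and put
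\[
\bar s=\frac1q\sum_js_j,\qquad R(s,s')=\frac1q\sum_j\min(s_j,s_j'),\qquad \Sigma_a=\{s:\bar s=a\}.
\]
Then $\pi(t)=e^{-\bar s}$, and the field $H(s)=\sqrt q\,e^{\bar s}\,\B(t)$ satisfies
\begin{equation}\label{cov}
\E H(s)H(s')=q\big(e^{R(s,s')}-1\big),\qquad\|f_t-f_{t'}\|^2\le\|s-s'\|_1/q .
\end{equation}
The first lemma shows that all near maximizers have asymptotically the same volume.

\begin{lemma}\label{volume}
There is a continuous function $g$ on $[0,\infty]$ such that
\[
\E\sup_a\Big|q^{-1/2}\max_{\pi(t)=e^{-a}}\B(t)-g(a)\Big|\to0 .
\]
It has a unique maximizer $a_*$. Moreover, $0<a_*<\infty$ and $g(a_*)>0$.
\end{lemma}

\pf{Proof} We use the argument of Guerra and Toninelli (2002). If $N$ is standard normal and independent of $H$, the field $e^{-\bar s/2}(H(s)+\sqrt qN)$ has covariance $q\exp(-\|s-s'\|_1/(2q))$. Let $A_q(a)$ be its expected maximum over $\Sigma_a$. Compare the field in dimension $q_1+q_2$ with the sum of two independent fields in dimensions $q_1$ and $q_2$. The variances agree, and by convexity of the exponential the sum has the larger covariances. Slepian's inequality gives
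\[
A_{q_1+q_2}\Big(\frac{q_1a_1+q_2a_2}{q_1+q_2}\Big)\ge A_{q_1}(a_1)+A_{q_2}(a_2).
\]
Hence $A_q(a)/q$ converges to a midpoint concave function, which we write as $e^{a/2}g(a)$. It is finite by Lemma \ref{maxineq}(a), and positive on $(0,\infty)$ because $A_2(a)>0$.

An orthant of volume $v$ is nested with an orthant of any other volume $v'$, and then $\|f_t-f_{t'}\|^2\le|v-v'|$. Lemma \ref{maxineq}(a) and concentration on a finite grid of volumes now give the uniform convergence and the continuity, with $g(0)=g(\infty)=0$. If $a_1\ne a_2$ were two maximizers, the strict convexity of $e^{a/2}$ would make $g$ larger at their midpoint. \eop

From now on $a=a_*$ and $G=e^ag(a)$. Fix for each $q$ a finite set $\Sigma\subset\Sigma_a$ which is $1$-dense for $\|\cdot\|_1$, and put
\[
H^*=\max_{s\in\Sigma}H(s),\qquad\psi(m)=m^{-1}\log\E e^{mH^*},\qquad\psi(0)=\E H^* .
\]
By (\ref{cov}) and Lemmas \ref{volume} and \ref{maxineq}(a), we have $\psi(0)/q\to G$. Also, every near maximizer $t$ of $\B$ can be replaced by a near maximizer $\tilde t\in\Sigma$ with $\|f_t-f_{\tilde t}\|=o_P(1)$. Our next aim is to show that $\psi/q$ does not develop a corner at $m=0$.

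A \emph{scheme} consists of numbers $0=r_0\le r_1\le\dots\le r_k$ and real exponents $m_0\le\dots\le m_k$. Unless stated otherwise, $r_k=a$. Let $\gamma(r)=m_l$ on $(r_{l-1},r_l]$, and let $v_0=1$ and $v_l=e^{r_l}-e^{r_{l-1}}$. Take independent Brownian motions $B_l$ with $\Var B_l(s)=v_ls$, and put $B=\sum_lB_l$. With $\E_l$ denoting integration over $B_l$, define
\[
\LL_lV=m_l^{-1}\log\E_le^{m_lV}\quad(\LL_l=\E_l\mbox{ if }m_l=0),\qquad\LL=\LL_0\cdots\LL_k .
\]
The value $\LL V$ is nondecreasing in $V$ and in each exponent. For $\lambda\in\R$ and $I\subset[0,\infty)$ let
\[
\PP_I=\LL\sup_{s\in I}\{B(s)-\lambda s\}+\lambda a-\frac12\int_0^{r_k}\gamma(r)re^r\,dr,\qquad\PP=\PP_{[0,\infty)}.
\]
This is a Parisi functional at zero temperature [compare Auffinger and Chen (2017)].

If $m_l\ge0$ and the continuous function $h$ does not involve $B_l$, then
\[
\sup_Ih\le\LL_l\sup_{s\in I}\{h(s)+B_l(s)-m_lv_ls/2\}\le\E_l\sup_{s\in I}\{h(s)+B_l(s)\}.
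\]
The first inequality is obtained by fixing $s$. The second is a form of the inequality in Vitale (1996). For finite $I$ it follows from (\ref{BD}) and $\la x,y\ra-|y|^2/(2m)\le m|x|^2/2$, and in general by monotone convergence. The operators $\LL_l$ are convex for $m_l\ge0$, so both inequalities can be iterated. For a scheme with $m_0=0$ and $\mu_l=\lambda-\frac12\sum_{j\ge l}m_jv_j$ this yields
\begin{equation}\label{sandwich}
\sup_{s\in I}\Big\{\sum_{j<l}B_j(s)-\mu_ls\Big\}\le\LL_l\cdots\LL_k\sup_{s\in I}\{B(s)-\lambda s\}\le\E_l\cdots\E_k\sup_{s\in I}\{B(s)-\mu_ls\}.
\end{equation}
Write $\mu=\mu_1$, so that $\mu\le\mu_l\le\lambda$. If also $r_k=a$, the case $l=1$ gives
\begin{equation}\label{lowP}
\PP_I\ge\E\sup_{s\in I}\{B_0(s)-\mu s\}+\mu a .
\end{equation}

\begin{lemma}\label{guerra}
For every scheme and every $\lambda$ we have $\psi(m_0)\le q\PP$.
\end{lemma}

\pf{Proof} This is the interpolation of Guerra (2003). For its application to exponential moments see Talagrand (2007) and H.-B. Chen et al.\ (2026). We give the computation because $m_0$ may be negative.

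Let $B^1,\dots,B^q$ be independent copies of $B$, with their decompositions into levels. Take $m_{k+1}=\beta>\max(m_k,0)$, and for $u\in[0,1]$ set
\[
V_k=\frac1\beta\log\sum_{s\in\Sigma}\exp\Big(\beta\sqrt u\,H(s)+\beta\sqrt{1-u}\sum_jB^j(s_j)\Big).
\]
Put $V_{l-1}=\LL_lV_l$ and $\varphi(u)=V_{-1}$. Here $\E_l$ integrates all $B_l^j$, and $\E_0$ also integrates $H$. The gradient $p_l$ of $V_l$ with respect to the values of the field is a probability vector on $\Sigma$. Differentiating twice shows that $Q_l=\nabla^2V_l+m_lp_l^{\otimes2}$ satisfies
\[
Q_k=\beta\,{\rm diag}(p_k)-(\beta-m_k)p_k^{\otimes2},\qquad
Q_{l-1}=\E_l\big[e^{m_l(V_l-V_{l-1})}Q_l\big]-(m_l-m_{l-1})p_{l-1}^{\otimes2}.
\]
Let $\tilde\E$ be the expectation with density $\prod_le^{m_l(V_l-V_{l-1})}$. By Gaussian integration by parts, the derivative of $\varphi$ with respect to the covariance matrix of level $l$ is $\frac12\tilde\E Q_l$. Put $\theta(r)=re^r-e^r+1$. Since $v_0+\dots+v_l=e^{r_l}$, we obtain
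\[
\frac2q\varphi'(u)=-\beta\theta(a)-\sum_{l=0}^k(m_{l+1}-m_l)\,\tilde\E\sum_{s,s'}p_l(s)p_l(s')\big(e^{R(s,s')}-1-e^{r_l}R(s,s')\big).
\]
Now $e^R-1-e^rR\ge-\theta(r)$, and $m_{l+1}-m_l\ge0$ whatever the signs of the exponents. Summation by parts, with $\theta(0)=0$ and $\theta'(r)=re^r$, gives $\varphi'(u)\le-\frac q2\int_0^a\gamma(r)re^rdr$.

At the end points we have $\varphi(1)\ge\psi(m_0)$ and, because $\sum_js_j=qa$ on $\Sigma$,
\[
\varphi(0)\le\beta^{-1}\log|\Sigma|+q\lambda a+q\,\LL\sup_{s\ge0}\{B(s)-\lambda s\}.
\]
Let $\beta\to\infty$. \eop

\begin{lemma}\label{tight}
For every $\eps>0$ there are a scheme with $m_0=0$ and a number $\lambda$ such that $\PP\le G+\eps$.
\end{lemma}

\pf{Proof} It suffices to obtain $\PP\le G+C\eps$ for $\eps<1$. We first choose a large integer $L>a$, depending on $\eps$, and then a large integer $\beta$. Let $\GG=[0,L]\cap\beta^{-4}\mathbb Z$, and let $p(y)$ and $\mathcal Q(y)$ be as in Theorem \ref{parisi}.

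{\it Step 1: the grid $\GG$.} The function $p$ is convex, and $p(y)-L\max(y,0)$ is bounded. The second derivative $\mathcal Q''$ is a sum of successive conditional variances of a variable in $[0,L]$, with weights $m_0,\dots,m_k,\beta$. Hence $\mathcal Q''\le\beta L^2$, and $p(y)-\beta L^2y^2/2$ is concave. It follows that $p$ is continuously differentiable, and we can fix $y$ with $p'(y)=a$.

On $\GG^q$ the mean $\bar s$ takes $O(q)$ values. By concentration there are values $a_q$ such that restricting the sum in (\ref{py}) to $\bar s=a_q$ does not change its limit. Every limit point of $(a_q)$ is then a subgradient of $p$ at $y$, so $a_q\to a$. Lemma \ref{volume} gives
\[
p(y)\le G-\frac\beta2(e^a-1)+ya+\beta^{-1}\log|\GG| .
\]
Take a scheme which nearly attains the infimum in Theorem \ref{parisi}. Splitting a level, or appending a level with exponent $\beta$, does not change $\mathcal Q(y)$. We may therefore assume that $a$ is one of the $r_l$. Substituting $y=\beta e^{r_k}/2-\lambda$, we find for large $\beta$ that
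\[
\PP_\GG+\frac\beta2\int_a^{r_k}(r-a)e^r\,dr\le G+\eps .
\]
Now delete the levels beyond $a$ and lower $\lambda$ by $\frac12\int_a^{r_k}\gamma(r)e^rdr$. By (\ref{sandwich}) the first term of $\PP_\GG$ does not increase. The other two terms together increase by $\frac12\int_a^{r_k}\gamma(r)(r-a)e^rdr$, and $\gamma\le\beta$. We thus have a scheme ending at $a$ with $\PP_\GG\le G+\eps$.

For this scheme $\mu>0$. Otherwise (\ref{lowP}) would give $\E\max_{s\in\GG,s\ge a}B_0(s)\le G+1$, which is false for large $L$. In particular $\lambda>0$.

{\it Step 2: the interval $[0,L]$.} Let $\omega=\sup_{s\le L}\{B(s)-B([s])\}$, where $[s]$ is $s$ rounded down to $\GG$. The supremum of $B(s)-\lambda s$ over $[0,L]$ exceeds its maximum over $\GG$ by at most $\omega$. Multiply all exponents by $1-\beta^{-2}$ and call the new operator $\LL'$. H\"older's inequality at each level gives
\[
\LL'(V+\omega)\le\LL V+\beta^{-3}\log\E e^{\beta^3\omega}\le\LL V+\E\omega+e^a/(2\beta),
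\]
where the last step is Gaussian concentration. The integral in $\PP_I$ changes by $O(1/\beta)$, and $\E\omega\to0$ as $\beta\to\infty$. For large $\beta$ the new scheme therefore has $\PP_{[0,L]}\le G+2\eps$ and $\mu>0$.

{\it Step 3: the half line.} Replace all exponents below $\eps$ by $0$ and increase $\lambda$ by $\eps$. Then $\PP_{[0,L]}\le G+C\eps$ and $\mu\ge\eps$. Let $\LL^+$ be the composition of the operators with positive exponents, so that $\LL=\E\LL^+$. Let $V$ and $V'$ be the suprema of $B(s)-\lambda s$ over $[0,L]$ and $[L,\infty)$. Minkowski's inequality in the spaces $L^{m_l/\eps}$ yields
\[
e^{\eps\LL^+\max(V,V')}\le e^{\eps\LL^+V}+e^{\eps\LL^+V'} .
\]
Since $\LL^+V\ge0$, the upper bound in (\ref{sandwich}) and Jensen's inequality give
\[
\PP-\PP_{[0,L]}\le\eps^{-1}\E\log\Big(1+\exp\big(\eps\sup_{s\ge L}\{B(s)-\eps s\}\big)\Big).
\]
As $\Var B(s)=e^as$, the right side depends only on $\eps$ and $L$. By dominated convergence it is below $\eps$ for large $L$. \eop

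\begin{lemma}\label{nocorner}
For every $\eta>0$ there is an $m>0$ such that, for all large $q$,
\[
\psi(m)+\psi(-m)-2\psi(0)\le\eta mq .
\]
\end{lemma}

\pf{Proof} It suffices to prove the bound with $C\eta$ in place of $\eta$, for small $\eta$ and with $C$ independent of $\eta$. Let $J=\lceil1/\eta\rceil$ and apply Lemma \ref{tight} with $\eps=\eta^{J+1}$. By (\ref{lowP}) we have $\mu>0$ and
\[
1/(2\mu)=\E\sup_{s\ge0}\{B_0(s)-\mu s\}\le G+1 .
\]
For $m\in\{\eta,\eta^2,\dots,\eta^J\}$ the sets $\{r:\eta m<\gamma(r)\le m\}$ are disjoint. We fix an $m$ for which this set has length at most $\eta a$. Then $\int_0^a\gamma I\{\gamma\le m\}dr\le2a\eta m$.

For $|x|\le m$ let $\PP(x)$ be the value of the functional after all exponents $m_l\le m$, including $m_0$, have been replaced by $x$, with $\lambda$ unchanged. Monotonicity of $\LL$ in the exponents gives $\PP(0)\le G+C\eta m$. Moreover, $\PP(x)$ is the sum of an affine function of $x$ and of $x^{-1}\log\E e^{xV}$. Here $V$ results from applying the operators with $m_l>m$ to $\sup_{s\geq0}\{B(s)-\lambda s\}$.

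By (\ref{sandwich}), $V$ lies between $0$ and a conditional expectation of $\sup_{s\geq0}\{B(s)-\mu s\}$. This supremum is exponentially distributed with mean $e^a/(2\mu)\le C$. Consequently
\[
\big|x^{-1}\log\E e^{xV}-\E V-x\Var(V)/2\big|\le Cx^2\qquad(|x|\le1/C).
\]
Lemma \ref{guerra} and $m\le\eta$ now give
\[
q^{-1}\big(\psi(m)+\psi(-m)\big)\le\PP(m)+\PP(-m)\le2\PP(0)+Cm^2\le2G+C\eta m .
\]
Since $\psi(0)/q\to G$, the assertion follows. \eop

\pf{Proof of Theorem \ref{overlap}} Replacing $\rho_q$ by $\rho$ changes $\B'$ uniformly by $o_P(\sqrt q)$. We may thus assume that $\rho_q=\rho$, and also that $t,t'\in\Sigma$. On $\Sigma$ write $\B(t)=\la W,h_t\ra$ with a standard normal vector $W$, so that $\la h_t,h_{t'}\ra=\la f_t,f_{t'}\ra$. The maximum is $F(W)=e^{-a}q^{-1/2}H^*$, and Lemma \ref{nocorner} verifies the hypothesis of Lemma \ref{rigid}. Hence
\begin{equation}\label{cq}
\la f_t,f_{t'}\ra=c^{(q)}(\rho)+o_P(1),\qquad c^{(q)}(\rho)=\E\la\nabla F(W),\nabla F(W')\ra .
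\end{equation}
The Hermite expansion of $\nabla F$ gives $c^{(q)}(\rho)=\sum_kc_k^{(q)}\rho^k$. The coefficients are nonnegative and have sum $\E|\nabla F|^2\le1/4$, and
\[
c_0^{(q)}=|\E\nabla F(W)|^2,\qquad c_1^{(q)}=\sum_{i,j}\big(\E[W_i\,\partial_jF(W)]\big)^2 .
\]

{\it Convergence of $c^{(q)}$.} Let $0\le\rho<1$. For $q\ge2$ and $r\in[0,a]$ put
\[
\Gamma_q(r)=\max\{H(s)+H'(s'):\ s,s'\in\Sigma_a,\ R(s,s')=r\},
\]
where $H'$ is the field belonging to $\B'$. On this index set the variance is constant. The covariance is $q$ times a combination of four terms of the form $e^R-1$ with coefficients $1,1,\rho,\rho$. As in Lemma \ref{volume}, Slepian's inequality shows that $\E\Gamma_q(r)$ is superadditive in $q$.

By moving mass between the common part $\min(s,s')$ and the two disjointly supported remainders, we can change the overlap from $r$ to $r'$ while moving each point by at most $2q|r-r'|$ in $\|\cdot\|_1$. By (\ref{cov}), Lemma \ref{maxineq}(a) and concentration, $\Gamma_q/q$ therefore converges uniformly, in mean, to a continuous deterministic function. The maximum of this function is $2G$. If it is attained at $r$, the two points realizing $\Gamma_q(r)$ are near maximizers, and (\ref{cq}) gives $c^{(q)}(\rho)\to e^{-2a}(e^r-1)$.

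Thus $c^{(q)}$ converges on $[0,1)$. By Vitali's theorem it converges on $(-1,1)$, and so do its coefficients. This defines $c$.

{\it Positivity of $c_0$ and $c_1$.} We can realize $H(s)=\sum_jB^j(s_j)+H^\circ(s)$, where now the $B^j$ are independent standard Brownian motions and $H^\circ$ is an independent field with covariance $q(e^R-1-R)$. Since $a-R\ge1-e^{R-a}$, the increment variances of $H^\circ$ on $\Sigma$ are at most $1-e^{-a}$ times those of $H$. The Sudakov--Fernique inequality gives $\E\max_\Sigma H^\circ\le\sqrt{1-e^{-a}}\,\E H^*$. So there is a $b>0$ such that the maximizer $s^*$ of $H$ on $\Sigma$ satisfies $\sum_j\E B^j(s_j^*)\ge3bq$ for large $q$.

Let $\bar B^j$ interpolate $B^j$ linearly on the grid of mesh $1/J$ in $[0,J]$ and be constant afterwards. We fix $J$ so large that $\E\sup_s\{B^j(s)-\bar B^j(s)-bs/a\}\le b$. Since $\sum_js_j^*=qa$, it follows that $\sum_j\E\bar B^j(s_j^*)\ge bq$.

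Write $\bar B^j=\sum_{k\le J^2}W_{jk}\phi_k$ with independent standard normal $W_{jk}$ and $0\le\phi_k\le1$. The function $c^{(q)}$ is the expected inner product of the two maximizers, so it does not depend on the representation of the field. We may therefore take the $W_{jk}$ among the coordinates of $W$, and then $\partial_{jk}F=e^{-a}q^{-1/2}\phi_k(s_j^*)$. The $qJ^2$ numbers $x_{jk}=\E[W_{jk}\phi_k(s_j^*)]$ have sum at least $bq$, and $x_{jk}^2\le\E\phi_k(s_j^*)$. By Jensen's inequality,
\[
c_1^{(q)}\ge\frac{e^{-2a}}q\sum_{j,k}x_{jk}^2\ge\frac{e^{-2a}b^2}{J^2},\qquad
c_0^{(q)}\ge\frac{e^{-2a}}q\sum_{j,k}x_{jk}^4\ge\frac{e^{-2a}b^4}{J^6}.
\]
These bounds do not depend on $q$. \eop

\pf{Proof of Theorem \ref{clt}} By rescaling we may assume $\sum_i\xi_i^2=n$. We restrict $t$ to a finite grid, so fine that $M^\pm$ and $\sup\B$ change by at most $1/n$ in mean. Maximizers then exist, and ties are broken by a fixed rule.

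{\it Step 1: linearization.} Let $\iota$ be a sign. Let $S_{-i}$ be $S$ without its $i$th summand, and let $M_{-i}^\iota$ be the maximum of $\iota S_{-i}$, attained at $t_i^\iota$. Define $\Delta_i^\iota$ by
\begin{equation}\label{loo}
M^\iota=M_{-i}^\iota+\iota n^{-1/2}\xi_if_{t_i^\iota}(U_i)+\Delta_i^\iota .
\end{equation}
Then $0\le\Delta_i^\iota\le C/\sqrt n$, and the middle term has mean zero. From $\sum_iS_{-i}=(n-1)S$ we get $\sum_iM_{-i}^\iota\ge(n-1)M^\iota$. Together with Lemma \ref{maxineq}(c) this gives
\begin{equation}\label{Delta}
\sum_i\E\Delta_i^\iota=\sum_i(\E M^\iota-\E M_{-i}^\iota)\le\E M^\iota\le C\sqrt q,\qquad\sum_i\E(\Delta_i^\iota)^2\le C\sqrt{q/n}.
\end{equation}
These bounds use only the boundedness of the weights.

Define the random function $\nu_i^\iota=\E[f_{t_i^\iota}\mid U_1,\dots,U_{i-1}]$, and insert (\ref{loo}) into the $i$th increment of the Doob martingale of $M^\iota$. The contributions of the $\Delta_i^\iota$ are orthogonal, so (\ref{Delta}) and $q/n\to0$ yield
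\[
M^\iota-\E M^\iota=\frac\iota{\sqrt n}\sum_{i=1}^n\xi_i\nu_i^\iota(U_i)+o_P(1).
\]
The increments are $O(n^{-1/2})$. By the martingale central limit theorem it suffices to show, for all signs $\iota,\iota'$, that
\begin{equation}\label{qv}
\frac{\iota\iota'}n\sum_{i=1}^n\xi_i^2\la\nu_i^\iota,\nu_i^{\iota'}\ra\to\iota\iota'\int_0^1c(\iota\iota'\rho)\,d\rho=\sigma_2^2+\iota\iota'\sigma_1^2\qquad\mbox{in probability.}
\end{equation}

{\it Step 2: the conditional covariances.} Put $\rho_i=n^{-1}\sum_{l<i}\xi_l^2$, and let $i=i_n$ be such that $\rho_i\to\rho<1$. Build $S'$ from $U_1,\dots,U_{i-1}$ and independent copies of $U_i,\dots,U_n$. Let $t=t_i^\iota$, and let $t'$ maximize $\iota'S'_{-i}$. Then
\[
\la\nu_i^\iota,\nu_i^{\iota'}\ra=\E\big[\la f_t,f_{t'}\ra\mid U_1,\dots,U_{i-1}\big].
\]
For $r>0$ let $\mathcal T$ be the set of pairs $(u,u')$ of grid points with $|\la f_u,f_{u'}\ra-c(\iota\iota'\rho)|>r$. Suppose that $P((t,t')\in\mathcal T)$ stays away from zero along a subsequence. The nonnegative variable
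\[
\Lambda=\max\iota S+\max\iota'S'-\max_{(u,u')\in\mathcal T}\{\iota S(u)+\iota'S'(u')\}
\]
is $O(n^{-1/2})$ on the event $(t,t')\in\mathcal T$. It has bounded variance by the Efron--Stein inequality. Hence $\E\Lambda=O(1)$.

By Lemma \ref{compare}, the analogue of $\Lambda$ for $\rho_i$-correlated sheets $\B,\B'$ has mean $o(\sqrt q)$. Its maximizing pair in $\mathcal T$ thus consists of near maximizers of $\iota\B$ and $\iota'\B'$. These sheets are $\iota\iota'\rho_i$-correlated, which contradicts Theorem \ref{overlap}.

It follows that $\E|\la\nu_i^\iota,\nu_i^{\iota'}\ra-c(\iota\iota'\rho_i)|\to0$, uniformly over those $i$ with $\rho_i\le1-\delta$, for every $\delta>0$. All inner products are bounded, so (\ref{qv}) follows by convergence of Riemann sums. \eop

\pf{Proof of Theorem \ref{main}} We condition on the pairs $(X_i,Y_i)$. By a subsequence argument we may treat $X_i$ and $I_i$ as deterministic, with $D_n=o(q^{-1/2})$. Note that $|\hat\tau-\tau|\le D_n$. The weights $\xi_i=(I_i-\tau)/\sqrt{\tau(1-\tau)}$ satisfy the assumptions of Theorem \ref{clt}. It is therefore enough to show that $K_n^\pm=M^\pm+o_P(1)$ and $\E M^\pm=b_n^\pm+o(1)$. The two signs are treated alike, and we omit the superscript.

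Let $M_x$ be the supremum in (\ref{Sn}) with the sum restricted to $\{i:X_i\le x\}$. By Lemma \ref{maxineq}(c), replacing $\hat\tau$ by $\tau$ and $\hat F_Z$ by the true distribution function changes the standardized process by $O_P(D_n\sqrt q)$, uniformly in $(x,z)$. The one-sided statistic thus equals $\sup_xM_x+o_P(1)$, and clearly $\sup_xM_x\ge M$.

{\it Step 1: the supremum over $x$.} Fix $\delta\in(0,1)$. For $k\le d$ let $x_0(k)$ be the smallest number which is exceeded by at most $\delta n$ of the $X_i(k)$. Put $\F_x=\sigma(U_i:X_i\le x)$ and $\zeta=M-\E[M|\F_{x_0}]$. At most $d\delta n$ of the $U_i$ are missing from $\F_{x_0}$, so $\E\zeta^2\le C\delta$. For $x\ge x_0$, Jensen's inequality gives
\[
M_x-M\le\E[M|\F_x]-M=\E[\zeta|\F_x]-\zeta .
\]
By Lemma \ref{maxineq}(b), $\E\sup_{x\ge x_0}(M_x-M)\le C\sqrt\delta$.

For any other $x$ we have $x(k)<x_0(k)$ for some $k$. Then $M_x\le\E[M^{(k)}|\F_x]$, where $M^{(k)}$ uses only the indices with $X_i(k)<x_0(k)$. More than $\delta n$ indices are omitted here, and the $\xi_i^2$ are bounded away from zero. Lemmas \ref{compare} and \ref{volume} give $\E M-\E M^{(k)}\ge\delta\sqrt q/C$ for large $n$. Both variables have bounded variance. By Lemma \ref{maxineq}(b), with probability tending to one all these $x$ satisfy $M_x<M$. Since $\delta$ is arbitrary, $\sup_xM_x=M+o_P(1)$.

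{\it Step 2: the centering.} The mean $\E M$ depends only on $j=\sum_iI_i$. Call it $\beta(j)$. In (\ref{Delta}) the terms $\E\Delta_i$ are nonnegative, and they agree for indices with the same mark. Deleting a one from a sample with $j+1$ ones has the same result as deleting a zero from a sample with $j$ ones. Hence
\[
|\beta(j+1)-\beta(j)|\le C\sqrt q\,\big/\min(j+1,n-j).
\]
Since also $0\le\beta\le C\sqrt q$, we get $|\beta(j)-\beta(\lfloor n\tau\rfloor)|\le C\sqrt q\,(|j/n-\tau|+1/n)$ for all $j$. The number $b_n$ is the average of $\beta$ under the binomial law. Therefore $|\E M-b_n|\le C\sqrt q\,(D_n+n^{-1/2})\to0$.

The last assertion of the theorem holds because $(N^+,N^-)$ has a continuous distribution function, so that the bivariate distribution functions converge uniformly. \eop

\pf{Proof of Corollary \ref{skew}} For $\tau=1/2$ the standardized Bernoulli variables are symmetric, so $b_n^+=b_n^-$. If $(q\log n)^4=o(n)$, apply Lemma \ref{compare} to the weights with $\lfloor n\tau\rfloor$ ones, whose mean square is $1+O(1/n)$. With Step 2 above this gives $b_n^\pm=\E\sup\B+o(1)$. Finally, $\max(N^+,N^-)=\sigma_1|N_1|+\sigma_2N_2$. \eop

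\pf{Proof of Theorem \ref{boot}} We condition on the pairs $(X_i,Y_i)$ as before, and put $\xi_i^*=(I_i^*-\hat\tau)/\sqrt{\tau(1-\tau)}$. Apply Jensen's inequality and Lemma \ref{maxineq}(b) to the centered variables $\xi_i^*$, and then part (c) to the $U_j$. This gives
\[
\E\sup_{x,t}\Big|\frac1{\sqrt n}\sum_{i,j}\xi_i^*I\{X_i\le x\}w_{ij}f_t(U_j)\Big|^2\le\frac{Cq}n\sum_j\E\Big(\sum_i\xi_i^*w_{ij}\Big)^2\le\frac{Cq}n\sum_{i,j}w_{ij}^2\to0 .
\]
The marks $I_i^*$ are independent of the $U_i$ and satisfy the bound in (A3). Let $M^*=(M^{*+},M^{*-})$ be the suprema (\ref{Sn}) with weights $\xi_i^*$, and let $b=(b_n^+,b_n^-)$. The proof of Theorem \ref{main} shows that $K_n^{*\pm}=M^{*\pm}+o_P(1)$ and $M^*-b\dto(N^+,N^-)$, under the joint law of the $I_i^*$ and the $U_i$.

It remains to condition on the $U_i$. Let $h:\R^2\to\R$ be bounded with two bounded derivatives. By (\ref{loo}) and Taylor's formula, $h(M^*-b)-h(M_{-i}^*-b)$ is the sum of two terms. The first is $\xi_i^*$ times a variable not involving $\xi_i^*$, and it vanishes under $\E^*$. The second is bounded by $C(\Delta_i^++\Delta_i^-+1/n)$. Since $\E^*h(M_{-i}^*-b)$ does not depend on $U_i$, the Efron--Stein inequality and (\ref{Delta}) give
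\[
\Var\big(\E^*h(M^*-b)\big)\le C\sqrt{q/n}\to0 .
\]
Thus the conditional law of $(K_n^{*+}-b_n^+,K_n^{*-}-b_n^-)$ converges weakly, in probability, to the law of $(N^+,N^-)$. Together with Theorem \ref{main} this proves the first assertion.

For the second, pass to a subsequence along which $b_n^+-b_n^-$ converges in $[-\infty,\infty]$. After subtraction of $\max(b_n^+,b_n^-)$, the statistic $K_n$ and its bootstrap version have the same limit law. Its distribution function is continuous and strictly increasing, so the rejection probability tends to $\alpha$. \eop

\section{Technical results}

We first record two results from the literature. Let $(W_s)_{0\le s\le1}$ be a Brownian motion in a Euclidean space, let $F$ be Lipschitz continuous, and put
\[
\Psi(\vartheta)=\vartheta^{-1}\log\E e^{\vartheta(F(W_1)-\E F(W_1))}.
\]
For a progressively measurable process $u$ with $\|u\|^2:=\E\int_0^1|u_s|^2ds<\infty$, let $\mathcal J(u)=\E F(W_1+\int_0^1u_sds)-\E F(W_1)$. The formula of Bou\'e and Dupuis (1998), in the form of Lemma 1 in W.-K. Chen (2023), states that for $\vartheta>0$
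\begin{equation}\label{BD}
\Psi(\vartheta)=\sup_u\Big\{\mathcal J(u)-\frac{\|u\|^2}{2\vartheta}\Big\},\qquad
\Psi(-\vartheta)=\inf_u\Big\{\mathcal J(u)+\frac{\|u\|^2}{2\vartheta}\Big\}.
\end{equation}

The second result is the Parisi formula [Talagrand (2006), Panchenko (2018)]. We need the following special case of Theorem 1.1 in H.-B. Chen (2023), stated in the notation of Appendix A.

\begin{theo}\label{parisi}
Let $\GG\subset[0,L]$ be finite, $\beta>0$ and $y\in\R$. The limit
\begin{equation}\label{py}
p(y)=\lim_{q\to\infty}\frac1{\beta q}\E\log\sum_{s\in\GG^q}\exp\Big(\beta H(s)-\frac{\beta^2q}2(e^{\bar s}-1)+\beta yq\bar s\Big)
\end{equation}
exists. It equals the infimum, over all schemes with $0=m_0\le\dots\le m_k\le\beta$ and arbitrary $r_k\ge0$, of
\[
\mathcal Q(y)=\LL\Big[\frac1\beta\log\sum_{s\in\GG}e^{\beta(B(s)-\lambda s)}\Big]+\frac12\int_0^{r_k}(\beta-\gamma(r))re^r\,dr,\qquad\lambda=\frac\beta2e^{r_k}-y .
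\]
\end{theo}

To obtain this form, represent $s\in\GG$ by the vector $L^{-1/2}I_{[0,s]}$ in the unit ball of a finite dimensional subspace of $L^2([0,L])$, and give it mass proportional to $e^{\beta ys}$. By (\ref{cov}), the covariance function of $\beta H$ is then $A\mapsto\beta^2(e^{L\,{\rm tr}A}-1)$. It is smooth, convex, invariant under transposition and zero at the origin. Both the function and its gradient increase on the positive semidefinite cone. These are the hypotheses of the cited theorem.

The gradient is a multiple of the identity, so a matrix path enters the Parisi functional only through $r=L\,{\rm tr}A$. By continuity of the functional it suffices to consider step paths. For these it is given by the recursion $\LL$, the $m_l/\beta$ being the jump times [Panchenko (2013), Theorem 2.9].

\begin{lemma}\label{maxineq}
Let $X_1,\dots,X_n\in\R^d$ be fixed.
\begin{enumerate}[label=(\alph*)]
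\item For $0<\delta\le1$, $\ \E\sup_{\|f_t-f_{t'}\|\le\delta}|\B(t)-\B(t')|\le C\delta\sqrt{q\log(e/\delta)}$.
\item Let $\zeta$ be a square integrable function of independent random elements $\zeta_1,\dots,\zeta_n$, and let $\F_x=\sigma(\zeta_i:X_i\le x)$. Then $\E\sup_x\E[\zeta|\F_x]^2\le4^d\E\zeta^2$.
\item For real $w_i$, $\ \E\sup_{x,t}\big|\sum_iw_iI\{X_i\le x\}f_t(U_i)\big|^2\le Cq\sum_iw_i^2$.
\end{enumerate}
\end{lemma}

\pf{Proof} The orthants have Vapnik--Chervonenkis dimension $q$. The $L^2(Q)$ covering numbers of $\{f_t\}$ are therefore at most $(C/\delta)^{Cq}$ for every probability measure $Q$ [van der Vaart and Wellner (1996), Theorem 2.6.4]. Dudley's entropy bound gives (a).

Part (b) is the inequality of Cairoli (1970). By independence, $\E[\cdot|\F_x]$ is the product of the $d$ conditional expectations given $\sigma(\zeta_i:X_i(k)\le x(k))$, and Doob's inequality applies to each factor.

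For the full sum, (c) follows from symmetrization and the entropy bound, with $Q$ proportional to $\sum_iw_i^2\delta_{U_i}$. The restricted sums are conditional expectations of the full sum, so (b) supplies the supremum over $x$. \eop

The next lemma uses the smoothing method of Chernozhukov et al.\ (2014). Its error is $o(\sqrt q)$ whenever $q=o(n)$, and $o(1)$ if $(q\log n)^4=o(n)$.

\begin{lemma}\label{compare}
Let $q\le n$ and $\ell=\log(en/q)$, and let the $\xi_i$ be uniformly bounded. Let $S'$ be obtained from $S$ by replacing some of the $U_i$ with independent copies, and let $(\mathbb S,\mathbb S')$ be centered Gaussian with the same covariances as $(S,S')$. For all signs $\iota,\iota'$ and every nonempty countable set $\mathcal T$ of pairs $(t,t')$,
\[
\Big|\E\sup_{\mathcal T}\{\iota S(t)+\iota'S'(t')\}-\E\sup_{\mathcal T}\{\iota\mathbb S(t)+\iota'\mathbb S'(t')\}\Big|\le C(q\ell)^{2/3}n^{-1/6}.
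\]
The same bound holds for $|\E M^\pm-(n^{-1}\sum_i\xi_i^2)^{1/2}\,\E\sup\B|$.
\end{lemma}

\pf{Proof} Put $\delta=(q/n)^{1/4}$ and replace $\mathcal T$ by a $\delta$-net with at most $e^{Cq\ell}$ elements. For the Gaussian process this costs at most $C\delta\sqrt{q\ell}$. For the empirical process let
\[
\hat\delta^2=\sup_{\|f_t-f_{t'}\|\le\delta}\frac1n\sum_i(f_t-f_{t'})^2(U_i).
\]
The entropy bound, applied to the squared differences, gives $\E\hat\delta^2\le\delta^2+C\sqrt{q/n}\le C\delta^2$. Symmetrization, Dudley's bound up to radius $\hat\delta$ and Jensen's inequality show that the cost is again at most $C\delta\sqrt{q\ell}\le C(q\ell)^{2/3}n^{-1/6}$.

On the net replace the maximum by $F_\beta(v)=\beta^{-1}\log\sum_je^{\beta v_j}$, at a cost of at most $Cq\ell/\beta$. The third partial derivatives of $F_\beta$ have absolute sum at most $6\beta^2$. The empirical vector is a sum of independent centered vectors $x_i$ with $\|x_i\|_\infty\le C/\sqrt n$. Let $y$ be the Gaussian vector, taken independent of the $x_i$, and put $v=\sqrt u\sum_ix_i+\sqrt{1-u}\,y$. Gaussian integration by parts gives
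\[
2\frac d{du}\E F_\beta(v)=\sum_i\E\big[u^{-1/2}\nabla F_\beta(v)\cdot x_i-\nabla^2F_\beta(v)[\tilde x_i,\tilde x_i]\big],
\]
where $\tilde x_i$ is an independent copy of $x_i$. Expand the $i$th term around $v-\sqrt u\,x_i$. The terms up to second order cancel, and the remainder is $O(\beta^2n^{-3/2})$. The total error is $C(q\ell/\beta+\beta^2n^{-1/2})$, and we choose $\beta=(q\ell)^{1/3}n^{1/6}$.

For the last assertion take $\iota=\iota'$ and let $\mathcal T$ consist of all rational pairs. \eop

The final lemma turns a bound on exponential moments into a statement about near maximizers. The idea of combining both formulas in (\ref{BD}) with convexity is taken from W.-K. Chen (2023), who used it to show that $\Psi$ is convex.

\begin{lemma}\label{rigid}
For each $q$ let $\mathcal H$ be a finite subset of the unit ball of a Euclidean space, let $F(w)=\max_{h\in\mathcal H}\la w,h\ra$, and let $W$ be standard normal. Assume that $\E F(W)=O(\sqrt q)$, and that for every $\eta>0$ there is an $m>0$ with
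\[
\Psi(m\sqrt q)+\Psi(-m\sqrt q)\le\eta m\sqrt q\qquad\mbox{for all large }q .
\]
Let $W,W'$ be $\rho$-correlated with $|\rho|<1$ fixed. Let $h,h'\in\mathcal H$ be random, with $F(W)-\la W,h\ra$ and $F(W')-\la W',h'\ra$ of order $o_P(\sqrt q)$. Then
\[
\la h,h'\ra=\E\la\nabla F(W),\nabla F(W')\ra+o_P(1).
\]
\end{lemma}

\pf{Proof} Constants may depend on $\rho$. Put $t=|\rho|$ and write
\[
W=V+\sqrt{1-t}\,N,\qquad W'=\pm V+\sqrt{1-t}\,N',
\]
where the sign is that of $\rho$, the vectors $V,N,N'$ are independent, $N$ and $N'$ are standard normal, and $V$ is centered normal with covariance $t$ times the identity. The function $\Phi(v)=\E F(v+\sqrt{1-t}\,N)$ is convex and $1$-Lipschitz, and its third directional derivatives are bounded by $C$. Let $p=\nabla\Phi(V)$ and $p'=\nabla\Phi(\pm V)$. Then $\E\la p,p'\ra=\E\la\nabla F(W),\nabla F(W')\ra$.

{\it Step 1: $\Phi$ is almost linear on a large ball around $V$.} The functional $\mathcal J$ is convex. For any two controls $u,v$, the first formula in (\ref{BD}) gives
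\[
2\mathcal J(\pm v)\le\mathcal J(u)+\mathcal J(\pm2v-u)\le\mathcal J(u)+\Psi(\vartheta)+\frac{\|\pm2v-u\|^2}{2\vartheta}.
\]
Average over the two signs, use the parallelogram law and take the infimum over $u$. The second formula in (\ref{BD}) then yields
\begin{equation}\label{split}
\mathcal J(v)+\mathcal J(-v)\le\Psi(\vartheta)+\Psi(-\vartheta)+2\|v\|^2/\vartheta .
\end{equation}
Given $\eta$, take $m$ from the hypothesis and put $\vartheta=m\sqrt q$, $\kappa=\sqrt\eta\,\vartheta$ and
\[
\Delta=\kappa^{-1}\max_{|y|\le1}\{\Phi(V+\kappa y)+\Phi(V-\kappa y)-2\Phi(V)\}\in[0,2].
\]
Let $y(V)$ be a measurable maximizer. Regard $V$ as the position of the Brownian motion at time $t$, and apply (\ref{split}) to $v_s=\kappa y(V)I\{s>t\}/(1-t)$. For large $q$ we obtain $\E\Delta\le C\sqrt\eta$. By convexity,
\begin{equation}\label{linear}
\Phi(V+\kappa y)-\Phi(V)\le\kappa\big(\la p,y\ra+\Delta\big)\qquad\mbox{for all }|y|\le1 .
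\end{equation}

{\it Step 2: $\la p,p'\ra$ concentrates.} For $|y|=1$ and $0\le x\le\kappa$, Taylor's formula and convexity give
\[
x^2\nabla^2\Phi(V)[y,y]-Cx^3\le\Phi(V+xy)+\Phi(V-xy)-2\Phi(V)\le x\Delta .
\]
Optimizing over $x$ shows that $\nabla^2\Phi(V)$ has operator norm at most $C\sqrt\Delta$. The vectors $V$ and $-V$ have the same law, so the Poincar\'e inequality gives $\Var\la p,p'\ra\le C\E\Delta\le C\sqrt\eta$ for large $q$. As $\eta$ is arbitrary, $\Var\la p,p'\ra\to0$.

{\it Step 3: one direction.} Fix $r>0$ and $|y|\le1$, and condition on $V$. Outside an event of probability $3e^{-r^2\kappa^2/2}$ we have
\[
F(W\pm\kappa y)\le\Phi(V\pm\kappa y)+r\kappa,\qquad F(W)\ge\Phi(V)-r\kappa .
\]
Suppose that $x\in\mathcal H$ satisfies $\la W,x\ra\ge F(W)-r\kappa$. From $\pm\kappa\la x,y\ra\le F(W\pm\kappa y)-\la W,x\ra$ and (\ref{linear}) we get
\begin{equation}\label{onedir}
|\la x-p,y\ra|\le\Delta+3r ,
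\end{equation}
simultaneously for all such $x$. Note that $\kappa^2$ is a fixed multiple of $q$. Hence $h$ is one of these $x$ with probability tending to one, and the exceptional probability above is exponentially small in $q$.

{\it Step 4: all relevant directions.} Choose $\eps_q\downarrow0$ such that, with probability tending to one, $h'$ belongs to
\[
A=\{x\in\mathcal H:\la W',x\ra\ge F(W')-\eps_q\sqrt q\}.
\]
For an independent standard normal vector $W''$ and $\delta=\sqrt{\eps_q}$,
\[
\delta\max_{x\in A}\la W'',x\ra\le F(W'+\delta W'')-F(W')+\eps_q\sqrt q .
\]
By homogeneity, $\E F(W'+\delta W'')=\sqrt{1+\delta^2}\,\E F(W)$. Hence $\E\max_{x\in A}\la W'',x\ra=o(\sqrt q)$. By Sudakov's minoration, $A$ has an $r$-net with $e^{o_P(q)}$ elements, which depends only on $W'$.

Condition on $(V,W')$ and apply (\ref{onedir}) to every point $y$ of this net. A union bound shows that $|\la h-p,h'\ra|\le\Delta+5r$ with probability tending to one. Since $\eta$ and $r$ are arbitrary, $\la h,h'\ra=\la p,h'\ra+o_P(1)$. Step 3 for the second system, with the single direction $y=p$, gives $\la p,h'\ra=\la p,p'\ra+o_P(1)$. Step 2 completes the proof. \eop

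\end{document}
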